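\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{example}[proposition]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\artanh}{artanh}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Two-sided non-asymptotic error bounds for diagonal Pad\'e approximants of the matrix logarithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the error of the $[k/k]$ Pad\'e approximant of $\log(1+z)$, that is, of the $k$-point Gauss--Legendre rule. Its modulus is known to be asymptotic to $2\pi q$ as $k\to\infty$, where $q=|w|^{2k+1}$ and $w=(\sqrt{1+z}-1)/(\sqrt{1+z}+1)$. We prove that it lies between $\pi q$ and $2\pi q/(1-q)$ for every $k\ge1$ and every $z$ off the branch cut, and that no smaller function of $q$ is an upper bound. For a matrix $A$ with no eigenvalue on $(-\infty,0]$, the corresponding quantity is $q=\|W^{2k+1}\|_2$, with $W=(A^{1/2}-I)(A^{1/2}+I)^{-1}$. If the Hermitian part of $A^{1/2}$ is positive semidefinite and $q<1/4$, the $2$-norm of the error lies between $2\pi q/(\varphi+2q)$ and $2\pi\varphi q/(1-4q)$, where $\varphi$ is the golden ratio. In the upper bound $\varphi$ cannot be replaced by a smaller absolute constant. Without these two assumptions, the error for a fixed $A$ is $2\pi q\,(1+O(1/k))$. The bounds yield guaranteed parameter choices, in exact arithmetic, for inverse scaling and squaring.
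\end{abstract}

\noindent\textbf{Keywords.} Matrix logarithm; Pad\'e approximant; Gauss--Legendre rule; non-normal matrix; sharp constant.

\noindent\textbf{AMS classification.} 65F60; 41A21; 65D32; 47A25.

\section{Introduction}

This paper concerns the truncation error of the standard method for the matrix logarithm. Let $A\in\C^{n\times n}$ have no eigenvalue on $(-\infty,0]$, an assumption that we keep throughout. Exactly one solution of $e^X=A$ then has its spectrum in the strip $|\Im z|<\pi$. It is the principal logarithm $\log(A)$; see \cite[Theorem~1.31]{Higham}. All roots below are also principal, and $\|\cdot\|$ is the $2$-norm unless we say otherwise.

Inverse scaling and squaring approximates $\log(A)$ by $2^s r_k(A^{1/2^s}-I)$, where $r_k$ is the $[k/k]$ Pad\'e approximant of $\log(1+z)$. The error bound of Kenney and Laub \cite{KL} applies when the argument of $r_k$ has norm less than one. Later refinements use a Cayley transform \cite{CSL}, or norms of powers and the backward error \cite{AH}. To cover matrices far from the identity, Aceto and Durastante \cite[Proposition~3.2]{AD} proved that $E_k(z)=\log(1+z)-r_k(z)$ satisfies
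\begin{equation}\label{eq:AD}
|E_k(z)|\sim 2\pi|w|^{2k+1}\quad(k\to\infty),\qquad w=w(z)=\frac{\sqrt{1+z}-1}{\sqrt{1+z}+1}.
\end{equation}
In quadrature theory this estimate goes back to Barrett \cite{Barrett}. They combined it with the Crouzeix--Palencia theorem \cite{CP} on the field of values $\F(A)=\{v^*Av:\|v\|=1\}$ and proposed, for $\F(A)$ in the right half-plane, the bound \cite[Eq.~(18)]{AD}
\begin{equation}\label{eq:ADmatrix}
2(1+\sqrt2)\pi\max_{x\in\F(A)}|w(x-1)|^{2k+1}
\end{equation}
for the matrix error. The recent proofs of Crouzeix's conjecture \cite{Jin,LS} lower $1+\sqrt2$ to $2$.

Some inequalities for a fixed $k$ are also known. For real $z>-1$, Fawzi, Saunderson and Parrilo \cite[Proposition~1]{FSP} obtained $|E_k(z)|\le16|w|^{2k+1}/(1-w^2)^2$. Petras \cite{Petras} gave explicit error bounds for the Gauss--Legendre rule on analytic integrands and studied its remainder kernel, and Beckermann, Bisch and Luce \cite{BBL} bounded the error of rational interpolants of Markov functions. The recent analyses of quadrature rules for $\log(A)$ in \cite{TSKZ,OS} concern matrices with positive spectrum.

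Two difficulties remain when \eqref{eq:AD} and \eqref{eq:ADmatrix} are used to choose $s$ and $k$:
\begin{enumerate}
\item Formula \eqref{eq:AD} guarantees nothing at a given $k$. Indeed, \eqref{eq:ADmatrix} is not always an upper bound: for a scalar $A\to+\infty$ it stays bounded, while the error tends to infinity.
\item The field of values may meet the branch cut, and even when it does not, it gives no lower bound. For instance, the error vanishes whenever $(A-I)^2=0$.
\end{enumerate}
Our goal is to replace the two estimates by two-sided inequalities. For all $k\ge1$ and $z\in\C\setminus(-\infty,-1]$ we prove (Proposition~\ref{pro:scalar})
\[
\pi q\le|E_k(z)|\le\frac{2\pi q}{1-q},\qquad q=|w|^{2k+1}.
\]
For matrices we put
\begin{equation}\label{eq:W}
W=(A^{1/2}-I)(A^{1/2}+I)^{-1},\qquad \E_k(A)=\log(A)-r_k(A-I),\qquad \varphi=\frac{1+\sqrt5}{2}.
\end{equation}
Our main result (Proposition~\ref{pro:main}) assumes that the Hermitian part of $A^{1/2}$ is positive semidefinite, which holds in particular when $\F(A)$ avoids $(-\infty,0]$. It states that, if $q=\|W^{2k+1}\|<1/4$, then for every vector $v$
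\begin{equation}\label{eq:mainintro}
\frac{2\pi}{\varphi+2q}\,\|W^{2k+1}v\|\le\|\E_k(A)v\|\le\frac{2\pi\varphi}{1-4q}\,\|W^{2k+1}v\|.
\end{equation}
On neither side can $\varphi$ be replaced by a smaller constant independent of $k$ and $n$. Both results start from the elementary fact that $\Im E_k(z)<\pi$ when $\Im z>0$, which allows a M\"obius transform of the error to be estimated by the maximum principle.

Section~\ref{sec:2} collects the classical facts that we need. Section~\ref{sec:3} treats the scalar error and Section~\ref{sec:4} the matrix error, including matrices that violate the assumption on $A^{1/2}$. Section~\ref{sec:5} shows by examples that the constants are optimal, and Section~\ref{sec:6} draws conclusions.

\section{Legendre functions and the Pad\'e remainder}\label{sec:2}

We first recall the classical description of the remainder and fix the notation. From now on $k\ge1$ and
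\[
m=2k+1 .
\]
Let $x_j\in(-1,1)$ and $\omega_j>0$ be the nodes and weights of the $k$-point Gauss--Legendre rule. Then (see \cite[Section~3]{AD} or \cite[Section~11.4]{Higham})
\begin{equation}\label{eq:rule}
\log(1+z)=\int_{-1}^1\frac{z\dd x}{z(1+x)+2},\qquad r_k(z)=\sum_{j=1}^k\frac{\omega_j z}{z(1+x_j)+2}.
\end{equation}
The map $z\mapsto w$ in \eqref{eq:AD} is conformal from $\C\setminus(-\infty,-1]$ onto the open unit disc $\D$, and $1+z=(1+w)^2/(1-w)^2$. It takes $(-1,\infty)$ to the diameter $(-1,1)$, the upper half-plane to the open upper half-disc $\D_+$, and the upper edge of the cut to the upper semicircle.

For $z\ne0$ put $t=1+2/z=(w+w^{-1})/2\notin[-1,1]$. By \eqref{eq:rule} and the symmetry of the rule, $E_k(z)$ is the quadrature error for $x\mapsto1/(t-x)$. Let $P_k$ be the Legendre polynomial and $Q_k(t)=\frac12\int_{-1}^1P_k(x)(t-x)^{-1}\dd x$. The rule integrates $(P_k(t)^l-P_k(x)^l)/(t-x)$ exactly for $l=1,2$, so
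\begin{equation}\label{eq:QP}
E_k(z)=\frac{2Q_k(t)}{P_k(t)}=\frac1{P_k(t)^2}\int_{-1}^1\frac{P_k(x)^2}{t-x}\dd x .
\end{equation}
The last integral does not vanish: its integrand has constant sign for real $t$, and the imaginary part of its integrand has constant sign otherwise. Hence
\[
\eta(w)=\frac{E_k(z)}{2\pi}
\]
is holomorphic in $\D$, odd, real on the diameter, and zero only at $w=0$.

For $\xi>0$ let $u(\xi)=\sqrt{\sinh\xi}\,P_k(\cosh\xi)$. Legendre's equation and the Wronskian $P_kQ_k'-P_k'Q_k=1/(1-t^2)$, see \cite[Section~14.2]{DLMF}, give
\begin{equation}\label{eq:ode}
u''=\Big(\frac{m^2}4-\frac1{4\sinh^2\xi}\Big)u,\qquad -\frac{\mathrm d}{\mathrm d\xi}\,\eta(e^{-\xi})=\frac1{\pi u(\xi)^2}.
\end{equation}
From the leading coefficient of $P_k$ we find, as $\xi\to\infty$,
\begin{equation}\label{eq:ck}
u(\xi)^2\sim\frac{e^{m\xi}}{\pi m c_k},\qquad c_k=\frac{2\cdot16^k}{\pi m}\binom{2k}{k}^{-2}.
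\end{equation}
Thus $\eta(e^{-\xi})\sim c_ke^{-m\xi}$, and we can write
\begin{equation}\label{eq:HG}
\eta(w)=w^mH(w),\qquad H(w)=\sum_{j\ge0}h_jw^j,\qquad h_0=c_k,\qquad G=\frac1H .
\end{equation}
The functions $H$ and $G$ are holomorphic in $\D$, even, and have real Taylor coefficients. Finally, $c_{k+1}/c_k=1+1/(m(m+2))$, and $c_k\to1$ by Wallis' formula. Therefore
\[
0<\log\frac1{c_k}\le\sum_{j\ge0}\frac1{(m+2j)(m+2j+2)}=\frac1{2m},
\]
which implies
\begin{equation}\label{eq:ckbound}
1-\frac1{2m}\le c_k<1 .
\end{equation}

\section{The Gauss--Legendre error in the cut plane}\label{sec:3}

In this section $q=|w|^m$. We bound the error on the real axis and then carry the bounds to complex arguments.

\subsection{Real arguments}

We use a Sturm comparison of $u$ with $y(\xi)=\sqrt{\sinh(m\xi)/m}$, which solves
\[
y''=\Big(\frac{m^2}4-\frac{m^2}{4\sinh^2m\xi}\Big)y .
\]
Since $\sinh m\xi>m\sinh\xi$, it follows from \eqref{eq:ode} that
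\[
\big(u^2(y/u)'\big)'=y''u-yu''=\frac14\Big(\frac1{\sinh^2\xi}-\frac{m^2}{\sinh^2m\xi}\Big)yu>0 .
\]
The quotient $y/u$ is analytic at $\xi=0$, where it equals $1$. So $u^2(y/u)'$ starts from zero and is positive for $\xi>0$. In view of \eqref{eq:ck}, $y^2/u^2$ increases from $1$ to $\pi c_k/2$, that is,
\[
\frac1{\pi y^2}\le-\frac{\mathrm d}{\mathrm d\xi}\,\eta(e^{-\xi})\le\frac{c_k}{2y^2}.
\]
The left inequality is asymptotically exact as $\xi\to0$ and the right one as $\xi\to\infty$. We integrate over $(\xi,\infty)$, where the integral of $y^{-2}$ is $2\artanh e^{-m\xi}$, and recall that $\eta$ is odd. This gives the following result, in which the limits come from l'H\^opital's rule.

\begin{proposition}\label{pro:real}
For every $k\ge1$ and real $z>-1$,
\[
4\artanh q\le|E_k(z)|\le2\pi c_k\artanh q .
\]
Both constants are optimal for each $k$: the ratio $|E_k(z)|/\artanh q$ tends to $4$ as $z\to+\infty$ and to $2\pi c_k$ as $z\to0$.
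\end{proposition}

Because $\artanh q\le q/(1-w^2)$, this upper bound is at most $\frac\pi8(1-w^2)$ times that of \cite{FSP}.

\subsection{Complex arguments}

For $\Im z>0$ every term of $r_k(z)$ in \eqref{eq:rule} has positive imaginary part, while $\Im\log(1+z)<\pi$. Hence $\Im\eta<1/2$ in $\D_+$. By the identity
\begin{equation}\label{eq:mob}
|1+i\eta|^2-|\eta|^2=1-2\Im\eta ,
\end{equation}
the function
\begin{equation}\label{eq:psi}
\psi(w)=\frac{H(w)}{1+i\eta(w)}=\frac1{w^m}\,\frac{\eta(w)}{1+i\eta(w)}
\end{equation}
is holomorphic and zero-free in $\D_+$. It is also continuous and non-zero on the open diameter, where $\eta$ is real. We now estimate its boundary values.

Across the open upper semicircle $\eta$ continues meromorphically. On that arc $r_k$ is real and $\Im\log(1+z)=\pi$, so $\Im\eta=1/2$ away from the poles, and \eqref{eq:mob} gives $|\psi|=1$. At a pole, $\eta/(1+i\eta)\to-i$. The same limit occurs as $w\to\pm1$, because $r_k$ is finite at $z=\infty$ and $z=-1$ while the logarithm tends to infinity. Thus $\psi$ is continuous on $\overline{\D_+}$ and has modulus one on the closed semicircle.

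On the diameter, for $w\ne0$, we have $|\psi|^{-2}=q^2+q^2/\eta^2$. Proposition~\ref{pro:real} gives
\[
\frac2\pi\,q\Big(1+\frac{q^2}3\Big)\le|\eta|\le\artanh q\le\sinh(\artanh q)=\frac q{\sqrt{1-q^2}} .
\]
By convexity, $(1+x/3)^{-2}\le1-7x/16$ for $x\in[0,1]$. Since $7\pi^2>64$, we obtain
\[
1\le|\psi|^{-2}\le q^2+\frac{\pi^2}4\Big(1-\frac7{16}q^2\Big)\le\frac{\pi^2}4 .
\]
Let $\theta=\arg(1+z)$. The function $1-\theta/\pi$ is bounded and harmonic in $\D_+$, and equals $1$ on the open diameter and $0$ on the open semicircle. The maximum principle for bounded harmonic functions, which allows the two exceptional points $\pm1$, applies to $\log|\psi|$ and yields
\begin{equation}\label{eq:psibound}
\Big(\frac2\pi\Big)^{1-\theta/\pi}\le|\psi|\le1\ \text{ in }\D_+,\qquad\text{hence}\qquad \frac2\pi\le|\psi|\le1\ \text{ on }\overline{\D_+}.
\end{equation}

To return to the error, we rewrite \eqref{eq:psi} as
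\begin{equation}\label{eq:Gpsi}
G(w)=\frac1{\psi(w)}-iw^m .
\end{equation}
Together with $G(\bar w)=\overline{G(w)}$, this shows that $G$ is continuous on $\overline\D$ and that $|G|\le2$ on the unit circle, hence in $\D$. Using also \eqref{eq:psibound}, we arrive at
\begin{equation}\label{eq:Gbound}
1-|w|^m\le|G(w)|\le\min\Big\{2,\ \Big(\frac\pi2\Big)^{1-|\theta|/\pi}+|w|^m\Big\},\qquad w\in\D .
\end{equation}
As $E_k=2\pi w^m/G$, we have proved the scalar bound.

\begin{proposition}\label{pro:scalar}
Let $k\ge1$, $z\in\C\setminus(-\infty,-1]$, $q=|w(z)|^{2k+1}$ and $\theta=\arg(1+z)\in(-\pi,\pi)$. Then
\[
\max\Big\{\pi q,\ \frac{2\pi q}{(\pi/2)^{1-|\theta|/\pi}+q}\Big\}\le|\log(1+z)-r_k(z)|\le\frac{2\pi q}{1-q}.
\]
\end{proposition}

\begin{remark}
Setting $\psi=1$ in \eqref{eq:Gpsi} gives the known large-$k$ form of $Q_k/P_k$ near the interior of the cut; see, e.g., \cite[Section~2]{Liu}. Inequality \eqref{eq:psibound} controls the modulus of the correction for every $k$, up to the endpoints of the cut.
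\end{remark}

\begin{remark}
By \eqref{eq:QP}, $E_k$ is the remainder kernel of the Gauss--Legendre rule. Let $f$ be holomorphic with $|f|\le1$ on the closed region bounded by the ellipse with foci $\pm1$ and semi-axis sum $\varrho>1$. The ellipse corresponds to $|w|=1/\varrho$ and has length at most $4\varrho$. Cauchy's formula and Proposition~\ref{pro:scalar} therefore bound the quadrature error by $4\varrho^{-2k}/(1-\varrho^{-m})$. For $\varrho^{-m}\le3/4$ this is smaller than the bound $4\varrho^{-2k}\big(1+\frac3{2k\varrho^2}+\frac4{\varrho^{k+1}}\big)$ of \cite[Theorem~4]{Petras}, as quoted in \cite[Theorem~6]{MZZ}.
\end{remark}

The asymptotic formula \eqref{eq:AD} also follows from \eqref{eq:Gbound}, with an explicit remainder. Take $r=(m+1)^{-1/m}$. Then $|H(rw)|\le1+1/m$ in $\D$, so $F(w)=1+1/m-H(rw)$ has non-negative real part. By Carath\'eodory's inequality its Taylor coefficients have modulus at most $2F(0)$, and $2F(0)\le3/m$ by \eqref{eq:ckbound}. Hence
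\begin{equation}\label{eq:coef}
|h_j|\le\frac3m\,(m+1)^{j/m},\qquad j\ge1 .
\end{equation}
Only even indices occur in $H$, and summing over them gives the next statement.

\begin{corollary}\label{cor:rate}
If $\beta=(m+1)^{1/m}|w|<1$, then
\[
|E_k(z)-2\pi c_kw^m|\le2\pi|w|^m\,\frac3m\,\frac{\beta^2}{1-\beta^2}.
\]
\end{corollary}

\section{Using the bounds for the matrix logarithm}\label{sec:4}

The matrix $W$ in \eqref{eq:W} has its spectrum in $\D$. By \eqref{eq:HG} and the composition rule for matrix functions,
\begin{equation}\label{eq:factor}
\E_k(A)=2\pi H(W)W^m,\qquad 2\pi W^m=G(W)\,\E_k(A).
\end{equation}
Two consequences of Section~\ref{sec:3} are immediate. First, we expand $H(W)$ in its Taylor series and use \eqref{eq:coef}. For a submultiplicative norm and a fixed $A$ there are $K$ and $\rho<1$ such that $\|W^{m+2j}\|\le K\rho^{2j}\|W^m\|$ for all $j$ and $m$. Since $(m+1)^{1/m}\to1$, and by \eqref{eq:ckbound}, we obtain a matrix version of \eqref{eq:AD} that needs no spectral set.

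\begin{proposition}\label{pro:any}
Let $A$ have no eigenvalue on $(-\infty,0]$. For every $k\ge1$ and every submultiplicative norm,
\[
\|\E_k(A)-2\pi c_kW^m\|\le\frac{6\pi}m\sum_{j\ge1}(m+1)^{2j/m}\,\|W^{m+2j}\| .
\]
The series converges when the spectral radius of $W$ is less than $(m+1)^{-1/m}$. In particular, $\|\E_k(A)\|=2\pi\|W^{2k+1}\|\,(1+O(1/k))$ as $k\to\infty$, with a constant depending on $A$ and the norm.
\end{proposition}

\begin{example}
The matrix $A=\left[\begin{smallmatrix}0.1&10^6\\0&0.1\end{smallmatrix}\right]$ has $0\in\F(A)$, and for this reason it is treated by pseudospectra in \cite[Section~4]{AD}. Here
\[
W^j=\begin{bmatrix}a^j&ja^{j-1}b\\0&a^j\end{bmatrix},\qquad a=\frac{\sqrt{0.1}-1}{\sqrt{0.1}+1},\qquad b=\frac{10^6}{\sqrt{0.1}\,(1+\sqrt{0.1})^2},
\]
so $\|W^{m+2j}\|\le(1+2j/m)\,a^{2j}\|W^m\|$. For $k=40$, Proposition~\ref{pro:any} and \eqref{eq:ckbound} place $\|\E_k(A)\|/(2\pi\|W^m\|)$ in $[0.977,1.017]$. The error therefore lies between $1.60\cdot10^{-14}$ and $1.67\cdot10^{-14}$.
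\end{example}

Second, let $\mathcal C$ be a constant such that $\|f(A)\|\le\mathcal C\max_{\F(A)}|f|$ for all $A$ and all $f$ holomorphic near $\F(A)$. One may take $\mathcal C=1+\sqrt2$ by \cite{CP}, and $\mathcal C=2$ by the preprints \cite{Jin} and \cite[Theorem~3]{LS}. Proposition~\ref{pro:scalar} then gives a rigorous form of \eqref{eq:ADmatrix}.

\begin{corollary}\label{cor:fov}
If $\F(A)\cap(-\infty,0]=\emptyset$ and $\rho=\max_{x\in\F(A)}|w(x-1)|$, then for every $k\ge1$
\[
\|\E_k(A)\|\le2\pi\,\mathcal C\,\frac{\rho^{2k+1}}{1-\rho^{2k+1}} .
\]
\end{corollary}

The proof of \eqref{eq:mainintro} takes more work, because $H$ is unbounded in $\D$ and a small $\|W^m\|$ does not prevent $\|W\|=1$. We begin with the nilpotent shift and then reduce the general case to it. The constant $\mathcal C$ is not used in this proof.

\subsection{Two Toeplitz matrices}

For $F\in\{H,G\}$, with Taylor coefficients $F_j$ and $F_j=0$ for $j<0$, let $T_F=(F_{j-l})_{j,l=0}^{m-1}$. These matrices are lower triangular and $T_G=T_H^{-1}$. We show that both have norm at most $\varphi$.

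Reversing the rows of $T_F$ gives the real symmetric matrix $(F_{m-1-j-l})$. Thus $\|T_F\|$ is the maximum of $|B_F(f)|$, where
\[
B_F(f)=\sum_{j,l=0}^{m-1}F_{m-1-j-l}f_jf_l=\operatorname*{Res}_{w=0}\frac{F(w)f(w)^2}{w^m},
\]
over the real polynomials $f=\sum_{j<m}f_jw^j$ with
\begin{equation}\label{eq:unit}
\sum_jf_j^2=\frac1\pi\int_0^\pi|f(e^{i\vartheta})|^2\dd\vartheta=1 .
\end{equation}
We compute the residue on the boundary of the half-disc, as in the classical proof of the Fej\'er--Riesz inequality \cite[Chapter~3]{Duren}. Let $U$ be continuous on $\overline{\D_+}$ and holomorphic in $\D_+$, with $U(w)=F(w)+O(w^m)$ as $w\to0$. Let $\Gamma_r$ be the upper semicircle of radius $r<1$, oriented counterclockwise. Since $F$ and $f$ have real coefficients,
\[
B_F(f)=\frac1\pi\Im\int_{\Gamma_r}\frac{Ff^2}{w^m}\dd w=\frac1\pi\Im\int_{\Gamma_r}\frac{Uf^2}{w^m}\dd w+O(r)\qquad(r\to0).
\]
By Cauchy's theorem, the last integral equals the sum of the integrals over $\Gamma_1$, $[-1,-r]$ and $[r,1]$. The function $w^{-m}\Im U(w)$ is bounded on the diameter, so letting $r\to0$ gives
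\begin{equation}\label{eq:form}
B_F(f)=\frac1\pi\Re\int_0^\pi U(e^{i\vartheta})\,e^{-i(m-1)\vartheta}f(e^{i\vartheta})^2\dd\vartheta+\frac1\pi\int_{-1}^1\frac{\Im U(w)}{w^m}\,f(w)^2\dd w .
\end{equation}
Suppose that $|U|\le M$ on the semicircle. By \eqref{eq:unit}, the first term has modulus at most $M$. Hence $B_F(f)\le M$ if $w^{-m}\Im U\le0$ on the diameter, and $B_F(f)\ge-M$ if $w^{-m}\Im U\ge0$ there. We use a different $U$ for each of the four inequalities needed.

On the diameter put $\alpha=\arctan\eta$ and $\sigma=\sin\alpha$. Since $H>0$ there, \eqref{eq:psi} gives
\begin{equation}\label{eq:polar}
\psi=|\psi|e^{-i\alpha},\qquad \sigma=w^m|\psi| .
\end{equation}
By \eqref{eq:psi} and \eqref{eq:Gpsi} we may take $U=\psi$ for $F=H$, and $U=1/\psi$ for $F=G$. Both have modulus one on the semicircle, and by \eqref{eq:polar}
\begin{equation}\label{eq:easy}
w^{-m}\Im\psi=-|\psi|^2,\qquad w^{-m}\Im(1/\psi)=1 .
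\end{equation}
This proves $B_H(f)\le1$ and $B_G(f)\ge-1$.

For the other two inequalities we introduce
\[
\chi(\zeta)=\frac{1+\varphi\zeta}{1+\zeta/\varphi}.
\]
This function is holomorphic for $|\zeta|<\varphi$, with $\chi(0)=1$ and $|\chi(\zeta)|=\varphi$ for $|\zeta|=1$. From $\varphi+1/\varphi=\sqrt5$ and $\varphi-1/\varphi=1$ we get
\[
|1+\zeta/\varphi|^2\,\chi(\zeta)=1+|\zeta|^2+\sqrt5\,\Re\zeta+i\Im\zeta .
\]
For $\zeta=i\tau\sigma e^{i\alpha}$ with $\tau$ real and $|\zeta|<\varphi$, it follows that
\begin{align}
|1+\zeta/\varphi|^2\,\Im\big(e^{-i\alpha}\chi(\zeta)\big)
&=\tau\sigma(1-\sigma^2)-\sigma\big(1+\tau^2\sigma^2-\sqrt5\,\tau\sigma^2\big)\notag\\
&=\sigma\big[(\tau-1)(1-\tau\sigma^2)+(\sqrt5-2)\tau\sigma^2\big].\label{eq:sign}
\end{align}
The bracket is non-negative whenever $\tau\ge1$ and $\tau\sigma^2\le1$.

For $F=H$ we take $U=\psi\,\chi(iw^m/\psi)$. This choice is admissible because $|w^m/\psi|\le\pi/2<\varphi$ on $\overline{\D_+}$ by \eqref{eq:psibound}. On the semicircle $|U|=\varphi$. On the diameter, \eqref{eq:polar} shows that $iw^m/\psi=i\tau\sigma e^{i\alpha}$ with $\tau=|\psi|^{-2}\ge1$ and $\tau\sigma^2=w^{2m}\le1$. Since $\sigma$ has the sign of $w^m$, \eqref{eq:sign} gives $w^{-m}\Im U\ge0$. Hence $B_H(f)\ge-\varphi$.

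For $F=G$ we take $U=\chi(-iw^m\psi)/\psi$, which is admissible because $|w^m\psi|\le1$. Again $|U|=\varphi$ on the semicircle. On the diameter, $U$ is the complex conjugate of $|\psi|^{-1}e^{-i\alpha}\chi(i\sigma e^{i\alpha})$. Now \eqref{eq:sign} with $\tau=1$ gives $w^{-m}\Im U\le0$, and so $B_G(f)\le\varphi$.

We have shown that $-\varphi\le B_H(f)\le1$ and $-1\le B_G(f)\le\varphi$, which establishes the following.

\begin{proposition}\label{pro:toeplitz}
For every $k\ge1$, all singular values of $T_H$ and of $T_G=T_H^{-1}$ lie in $[1/\varphi,\varphi]$.
\end{proposition}

\subsection{Matrices with an accretive square root}

\begin{definition}
A matrix $X$ is \emph{accretive} if $X+X^*$ is positive semidefinite.
\end{definition}

The identity $\|(X+I)v\|^2-\|(X-I)v\|^2=4\Re(v^*Xv)$ shows that $A^{1/2}$ is accretive exactly when $\|W\|\le1$. It is known that this holds if $\F(A)\cap(-\infty,0]=\emptyset$; see \cite{LRS}. For a short proof, note that the field of values of $A_t=(1-t)A+tI$ avoids $(-\infty,0]$ for $0\le t\le1$, and put $X_t=A_t^{1/2}$. If $(X_t+X_t^*)v=0$, then $v^*A_tv=-\|X_tv\|^2\le0$, so $v=0$. Thus $X_t+X_t^*$ is never singular. It equals $2I$ at $t=1$, so by continuity it is positive definite at $t=0$.

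Assume now that $\|W\|\le1$, and let $q=\|W^m\|$. We use the standard model of a contraction as a part of a backward shift \cite{SNF}. Put $D=(I-W^*W)^{1/2}$ and $Jv=(DW^jv)_{j\ge0}\in\ell^2(\C^n)$. Since $W^j\to0$, telescoping gives
\begin{equation}\label{eq:tail}
\sum_{j\ge l}\|DW^jv\|^2=\|W^lv\|^2,\qquad l\ge0 .
\end{equation}
In particular $J$ is an isometry. For a bounded holomorphic $F=\sum_lF_lw^l$ on $\D$, define $(L_Fx)_j=\sum_{l\ge0}F_lx_{j+l}$. This is the adjoint of a multiplication operator on the Hardy space, so $\|L_F\|=\sup_\D|F|$. Moreover $L_FJ=JF(W)$.

Taking $F=G$ and using \eqref{eq:Gbound}, we first get $\|G(W)\|\le2$. Next we split $Jv=x'+x''$, where $x'$ keeps the entries with $j<m$. By \eqref{eq:tail},
\[
\|x''\|\le q\|v\|,\qquad (1-q^2)\|v\|\le\sqrt{1-q^2}\,\|v\|\le\|x'\|\le\|v\| .
\]
On sequences supported in $j<m$, the operator $L_G$ acts as $T_G^T\otimes I$. Proposition~\ref{pro:toeplitz} therefore gives $\|x'\|/\varphi\le\|L_Gx'\|\le\varphi\|x'\|$, while $\|L_Gx''\|\le2q\|v\|$. As $\|G(W)v\|=\|L_Gx'+L_Gx''\|$, we conclude that
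\begin{equation}\label{eq:GW}
\frac{1-q(q+2\varphi)}\varphi\,\|v\|\le\|G(W)v\|\le(\varphi+2q)\|v\| .
\end{equation}
For $q<1/4$ we have $q+2\varphi<4$, and the left inequality yields $\|H(W)\|\le\varphi/(1-4q)$.

To cover every $q<1$ we insert weights. Let $R=(1+q)/2$, $r=R^{1/m}$, $\tilde x=(r^{-j}DW^jv)_{j\ge0}$ and $a_l=\|W^{lm}v\|^2\le q^{2l}\|v\|^2$. We group the entries of $\tilde x$ in blocks of length $m$, use \eqref{eq:tail}, and sum by parts:
\[
\|\tilde x\|^2\le\sum_{l\ge0}\frac{a_l-a_{l+1}}{R^{2l+2}}=\frac{a_0}{R^2}+(1-R^2)\sum_{l\ge1}\frac{a_l}{R^{2l+2}}\le\frac{1-q^2}{R^2-q^2}\,\|v\|^2=\frac{4(1+q)}{1+3q}\,\|v\|^2\le4\|v\|^2 .
\]
The function $F(w)=H(rw)$ is bounded by $1/(1-R)=2/(1-q)$ because of \eqref{eq:Gbound}, and $(L_F\tilde x)_j=r^{-j}DW^jH(W)v$. Hence
\[
\|H(W)v\|=\|JH(W)v\|\le\|L_F\tilde x\|\le\frac4{1-q}\,\|v\| .
\]
Finally, if $\|W\|<1$, von Neumann's inequality $\|H(W)\|\le\max_{|w|\le\|W\|}|H(w)|$ and \eqref{eq:Gbound} give $\|H(W)\|\le1/(1-\|W\|^m)$. Inserting these estimates of $G(W)$ and $H(W)$ into \eqref{eq:factor} proves our main result.

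\begin{proposition}\label{pro:main}
Let $A\in\C^{n\times n}$ have no eigenvalue on $(-\infty,0]$, and let $A^{1/2}$ be accretive. For $k\ge1$ put $q=\|W^{2k+1}\|$. Then, for every $v\in\C^n$,
\[
\|\E_k(A)v\|\ge\frac{2\pi}{\min\{2,\varphi+2q\}}\,\|W^{2k+1}v\|
\]
and
\[
\|\E_k(A)v\|\le2\pi\,\|W^{2k+1}v\|\cdot
\begin{cases}
\varphi/(1-4q)&\text{if }q<1/4,\\
4/(1-q)&\text{if }q<1,\\
1/(1-\|W\|^{2k+1})&\text{if }\|W\|<1 .
\end{cases}
\]
In particular, if $q<1/4$,
\[
\frac{2\pi q}{\varphi+2q}\le\|\log(A)-r_k(A-I)\|\le\frac{2\pi\varphi q}{1-4q}.
\]
\end{proposition}

\subsection{Choice of the number of square roots and of the degree}

After $s$ square roots the truncation error is
\[
\E_{s,k}(A)=\log(A)-2^sr_k(A^{1/2^s}-I)=2^s\,\E_k(A^{1/2^s}).
\]
Let $w_s(x)=(x^{1/2^{s+1}}-1)/(x^{1/2^{s+1}}+1)$ and $W_s=w_s(A)$. Since $W_s\to0$, the hypothesis $\|W_s\|\le1$ of Proposition~\ref{pro:main} holds for any $A$ once $s$ is large enough. We apply that proposition to $A^{1/2^s}$, apply the argument of Corollary~\ref{cor:fov} to $x\mapsto E_k(x^{1/2^s}-1)$, and solve the resulting inequalities.

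\begin{corollary}\label{cor:iss}
Let $s\ge0$, $k\ge1$, $\varepsilon>0$ and $\delta=\varepsilon/(2^{s+1}\pi)$.
\begin{enumerate}
\item If $\F(A)\cap(-\infty,0]=\emptyset$ and $\max_{\F(A)}|w_s|^{2k+1}\le\delta/(\mathcal C+\delta)$, then $\|\E_{s,k}(A)\|\le\varepsilon$.
\item If $\|W_s\|\le1$, then for $\|\E_{s,k}(A)\|\le\varepsilon$ it is sufficient that $\|W_s^{2k+1}\|\le\delta/(\varphi+4\delta)$, and necessary that $\|W_s^{2k+1}\|\le2\delta$.
\end{enumerate}
\end{corollary}

The first test uses only $\F(A)$. The second involves one more square root than the approximation itself, but its sufficient and necessary thresholds differ only by the factor $2\varphi+8\delta$.

\section{Extremal examples}\label{sec:5}

We now show that the leading constants cannot be improved uniformly in $k$ and $n$. A subscript $k$ records the dependence of $\psi$, $H$ and $G$ on the degree.

\subsection{The scalar bounds}

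Fix $q\in(0,1)$ and take $w=iq^{1/m}$. On the imaginary axis $G_k$ is real and zero-free, hence positive. By \eqref{eq:Gpsi}, the number $1/\psi_k(w)=G_k(w)+(-1)^{k+1}q$ is real and greater than $-1$. It has modulus at least one, so it is positive. As $k\to\infty$ we have $\theta=4\arctan q^{1/m}\to\pi$, and \eqref{eq:psibound} forces $\psi_k(w)\to1$. At these points, therefore,
\[
|E_k|\to\frac{2\pi q}{1-q}\quad(k\text{ odd}),\qquad |E_k|\to\frac{2\pi q}{1+q}\quad(k\text{ even}).
\]
The first limit shows that the upper bound of Proposition~\ref{pro:scalar} is the smallest possible function of $q$. The second, with $q\to1$, shows that the constant in the lower bound $\pi q$ is the largest possible.

\subsection{The golden ratio}

We first prove that $\|T_{H_k}\|$ and $\|T_{G_k}\|$ tend to $\varphi$. By Corollary~\ref{cor:rate} and \eqref{eq:psi}, $\psi_k(i/2)\to1$. Let $\mu$ be the harmonic measure of $\D_+$ at $i/2$. Since $|\psi_k|\le1$,
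\[
\int_{\partial\D_+}|1-\psi_k|^2\dd\mu\le2-2\Re\psi_k(i/2)\to0 .
\]
Arc length on $\partial\D_+$ is absolutely continuous with respect to $\mu$, and $2/\pi\le|\psi_k|\le1$. It follows that $\psi_k$ and $1/\psi_k$ tend to $1$ in $L^1(\partial\D_+)$.

Fix a real polynomial $g$ normalized as in \eqref{eq:unit}, and real numbers $a,b$ with $a^2+b^2=1$. For $m-1>2\deg g$, the polynomial
\[
f_k(w)=a\,g(w)+b\,w^{m-1}g(1/w)
\]
satisfies \eqref{eq:unit}, and the coefficient of $w^{m-1}$ in $f_k^2$ is $2ab$. This coefficient is the value of the first term of \eqref{eq:form} when $U$ is replaced by $1$. The $f_k$ are uniformly bounded on $\overline\D$ and converge to $ag$ on $(-1,1)$. Thus \eqref{eq:form}, with $U=\psi_k$ and $U=1/\psi_k$, and \eqref{eq:easy} give
\[
B_{H_k}(f_k)\to2ab-\gamma a^2,\qquad B_{G_k}(f_k)\to2ab+\gamma a^2,\qquad \gamma=\frac1\pi\int_{-1}^1g^2\dd w .
\]
For $g=\sum_jg_jw^{2j}$ with $g_j\ge0$ we have $\gamma\ge\frac1\pi\sum_{j,l}g_jg_l/(j+l+1)$. This can be made arbitrarily close to $1$, because $\pi$ is the best constant in Hilbert's inequality \cite[Chapter~IX]{HLP}. On $a^2+b^2=1$, the minimum of $2ab-a^2$ is $-\varphi$ and the maximum of $2ab+a^2$ is $\varphi$. With Proposition~\ref{pro:toeplitz}, this proves
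\begin{equation}\label{eq:limit}
\lim_{k\to\infty}\|T_{H_k}\|=\lim_{k\to\infty}\|T_{H_k}^{-1}\|=\varphi .
\end{equation}

Next we realize $T_{H_k}$ as an error matrix. Given $q\in(0,1)$, let $S_q$ act on the standard basis $e_0,\dots,e_{2m-1}$ by
\[
S_qe_{m-1}=q\,e_m,\qquad S_qe_{2m-1}=0,\qquad S_qe_j=e_{j+1}\quad\text{otherwise}.
\]
The only eigenvalue of $X=(I+S_q)(I-S_q)^{-1}$ is $1$, so $X$ is the principal square root of $A=X^2$, and $W=S_q$. Since $\|S_q\|=1$, the matrix $X$ is accretive. In blocks of order $m$, \eqref{eq:factor} gives
\[
W^m=q\begin{bmatrix}0&0\\I&0\end{bmatrix},\qquad \E_k(A)=2\pi q\begin{bmatrix}0&0\\T_{H_k}&0\end{bmatrix}.
\]
Combining this with \eqref{eq:limit} gives the following.

\begin{proposition}\label{pro:sharp}
For each $q\in(0,1)$ and $k\ge1$ there is a real matrix $A$ of order $4k+2$, satisfying the hypotheses of Proposition~\ref{pro:main} with $\|W^{2k+1}\|=q$, such that as $k\to\infty$
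\[
\frac{\|\E_k(A)\|}{q}\to2\pi\varphi,\qquad \min_{W^{2k+1}v\ne0}\frac{\|\E_k(A)v\|}{\|W^{2k+1}v\|}\to\frac{2\pi}\varphi .
\]
As $q$ may be arbitrarily small, $\varphi$ cannot be decreased on either side of \eqref{eq:mainintro}, nor in the upper bound for $\|\E_k(A)\|$.
\end{proposition}

\begin{remark}
Accretivity cannot be dropped from Proposition~\ref{pro:main}. For $k=1$,
\[
E_1=4\artanh w-\frac{4w}{1+w^2}=\frac{16}3w^3-\frac{16}5w^5+\cdots .
\]
Repeating the construction with $W=\lambda S_q$, $\lambda>1$, gives $\|W^3\|=\lambda^3q$ and $\|\E_1(A)\|\ge\frac{16}5\lambda^5q$. The ratio is unbounded in $\lambda$, even when $q$ is chosen so that $\|W^3\|\to0$.
\end{remark}

\subsection{The field of values bound}

Let $K$ be Crabb's matrix of order $m+1$, whose only non-zero entries form the subdiagonal $(\sqrt2,1,\dots,1,\sqrt2)$. It satisfies $\F(K)=\overline\D$ and $\|K^m\|=2$; see \cite{Crabb}. For $A=I+4\tau K$ with $0<\tau<1/4$, we have $W^m=\tau^mK^m$ and $W^{m+1}=0$. Hence $\|\E_k(A)\|=4\pi c_k\tau^m$, while $\rho=\tau+O(\tau^2)$ in Corollary~\ref{cor:fov}. Letting $\tau\to0$ and then $k\to\infty$ shows that the constant $4\pi$, which that corollary gives for $\mathcal C=2$, is optimal.

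\section{Conclusions}\label{sec:6}

The asymptotic error estimate of \cite{AD} has been replaced by two-sided inequalities valid for every degree and in the whole cut plane. For matrices with an accretive square root, $q=\|W^{2k+1}\|$ determines the error up to a factor that tends to $\varphi^2$ as $q\to0$, independently of the order and of the degree. For every matrix with a principal logarithm, the same quantity gives the exact asymptotics. These results concern the truncation error only. We have not analysed rounding errors, and we have not determined the best dependence on $q$ of the matrix bounds away from $q=0$.

\end{document}
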